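# The Price of Minimality in Removal-Based Attribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** An attribution method should give nothing to a feature that the model ignores. It should also give similar explanations to models that nearly agree on the data. Gevaert and Saeys (2024) secure the first property by building the method on a *minimal* additive decomposition, which leaves a wide choice of removal operators and aggregation coefficients. We determine how much of the second property this choice can buy. For $d$ Gaussian features with a large enough condition number $\kappa$, the best efficient method of this kind magnifies $L^2$ perturbations of the model by $\kappa^{\Theta(d)}$ in the worst case. The lower bound holds on one sparse distribution for all aggregation coefficients, all interaction orders and all minimal decompositions, including nonlinear ones. The upper bound comes from an explicit minimal decomposition whose components of order $s$ have norm at most $\kappa^{s/2}$ in every dimension. Finally, we show that the functional axioms which minimality is meant to guarantee are cheap: a removal-based method with a non-minimal decomposition satisfies them at a cost of at most $\sqrt\kappa$.

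## 1 Introduction

With dependent features, the two standard ways of removing a feature fail in opposite directions. Conditional removal can credit a feature that the model never reads (Sundararajan and Najmi, 2020). Marginal removal avoids this, but models that nearly agree on the data can then receive very different explanations (Slack et al., 2020; Miroshnikov et al., 2021).

The framework of Gevaert and Saeys (2024) suggests a way out. It allows arbitrary removal operators and arbitrary aggregation coefficients. It also traces the good behaviour of marginal removal to *minimality*: the corresponding decomposition introduces no interaction that the model does not need. Their Section 7.4 derives the Functional Null and Functional Dummy axioms from this property. One could therefore hope to fit a minimal decomposition and a set of coefficients to the data distribution, and so gain stability while keeping these guarantees.

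We show that this hope fails for *efficient* methods, whose attributions add up to the model output up to a constant. We measure instability by *amplification*, the largest ratio between the $L^2$ norm of an attribution and that of the model. There are three contributions.

1. **A lower bound.** There is a sparse Gaussian distribution with condition number at most $\kappa$ on which every efficient method obtained in this way has amplification at least $(\kappa/\kappa_0)^{d/200}$. Here $\kappa_0$ is an absolute constant and $\kappa\ge\kappa_0$.
2. **An upper bound of the same form.** Every nondegenerate Gaussian distribution has a minimal decomposition whose Shapley method has amplification at most $\kappa^{d/2}$. The inequality behind this bound is sharp.
3. **A separation.** The cost falls to at most $\sqrt\kappa$ when any one of three requirements is dropped (Table 1).

| Requirement dropped | Result | Amplification |
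|---|---|---|
| None | Theorem 12 | $\kappa^{\Theta(d)}$ |
| Efficiency | Section 6.1 | $\le\sqrt\kappa$ |
| Minimality | Proposition 13 | $\le\sqrt\kappa$ |
| Removal-based form | Proposition 14 | $\le\sqrt\kappa$ |

*Table 1: Worst-case amplification for Gaussian features and large $\kappa$. All four rows keep Functional Null.*

Sections 2 to 4 cover earlier work and preliminaries. Section 5 gives the lower bound, Section 6 constructs the decomposition, and Section 7 combines them. Proofs are collected in Appendix A.

## 2 Related Work

Covert et al. (2021) describe explanations in terms of feature removal. Gevaert and Saeys (2024) connect this description to additive decompositions, using the notion of minimality from Kuo et al. (2010). They show that a linear decomposition is minimal exactly when it preserves independent variables. They do not study stability.

The closest stability results are those of Miroshnikov et al. (2021), whose metric we adopt. They prove that conditional Shapley values have norm at most 1 on $L^2$ of the data distribution, while marginal game values can be unbounded. They propose grouping dependent features as a remedy. Yeh et al. (2022) and Lin et al. (2023) also study robustness for particular ways of removing features. Our lower bound ranges over all minimal decompositions and all coefficients at once. It therefore also covers asymmetric and Owen values whose order or grouping is chosen to suit the distribution. We know of no earlier bound of this generality.

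The generalized functional ANOVA (Hooker, 2007) is a minimal decomposition adapted to the data. Ferrere et al. (2026) give a Riesz basis for it when the density is bounded above and below, which excludes Gaussians. Kuskova et al. (2026) study the identifiability of interaction order for three Gaussian features. Hartz (2012) proves that finite sums of Fock spaces over subspaces of $\mathbb C^d$ are closed, a qualitative relative of our Theorem 10.

We borrow several tools. The averaging in Lemma 7 is symmetrization in the style of Minsky and Papert (1969). Identity (2) is a conditional form of a standard formula of Malliavin calculus, and Proposition 13 discretizes the Clark–Ocone formula; see Nualart (2006) for both. Our decomposition is built from conditional means of mixed derivatives, as are the accumulated local effects of Apley and Zhu (2020). The method in Proposition 14 averages integrated gradients (Sundararajan et al., 2017) over the circular paths of Maurey and Pisier (Pisier, 1986).

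## 3 Notation

Let $X\sim\mu=\mathcal N(0,\Sigma)$ on $\mathbb R^d$. The matrix $\Sigma$ is positive definite, with condition number $\kappa(\Sigma)=\lambda_{\max}/\lambda_{\min}$. Norms and inner products of functions are those of $L^2(\mu)$. For $S\subseteq[d]$ we write

$$E_Sf=\mathbb E[f\mid X_S],\qquad x^S=\prod_{i\in S}x_i,\qquad \partial_S=\prod_{i\in S}\partial_i,$$

and $\mathcal P_S$ for the polynomials in $x_S$. For a set function $p$ and disjoint sets $B,S$, the discrete derivative is

$$\Delta_Bp(S)=\sum_{L\subseteq B}(-1)^{|B|-|L|}p(S\cup L).$$

The model space $\mathcal F$ is either the space of polynomials or $L^2(\mu)$. The lower bounds also hold for every linear space in between. We construct operators on polynomials and extend them by continuity.

We recall the definitions of Gevaert and Saeys (2024). An *additive decomposition* is a family of maps $g_S:\mathcal F\to\mathcal F$, not necessarily linear, such that $f=\sum_Sg_S(f)$ and $g_S(f)$ depends only on $x_S$. It is *minimal* if the following holds: whenever $f=\sum_{U\in\mathcal U}h_U$ with each $h_U\in\mathcal F$ depending only on $x_U$, we have $g_S(f)=0$ for every $S$ contained in no member of $\mathcal U$.

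Decompositions correspond to *removal operators* through $P_T(f)=\sum_{S\cap T=\emptyset}g_S(f)$. A *simple removal-based attribution method* (simple RBAM) assigns to each feature set $I$ the function $m(f,I)=\sum_T\alpha_T^IP_T(f)$, for fixed real coefficients $\alpha_T^I$. Equivalently,

$$m(f,I)=\sum_{S\subseteq[d]}p_I(S)\,g_S(f),\qquad p_I(S)=\sum_{T\cap S=\emptyset}\alpha_T^I.\tag{1}$$

An attribution method:

- has *order 1* if $m(f,I)=0$ whenever $|I|>1$;
- is *efficient* if $f-\sum_{I\ne\emptyset}m(f,I)$ is always constant;
- satisfies *Functional Null* if $m(f,I)=0$ whenever $f$ does not depend on some $x_i$ with $i\in I$.

A method of order 1 satisfies *Functional Dummy* if $m(f,i)$ depends only on $x_i$ whenever $f$ is a function of $x_i$ plus a function of the other features.

**Definition 1 (Admissibility and amplification).** A method is **admissible** if it is an efficient simple RBAM that satisfies Functional Null and has a minimal decomposition. The **amplification** of a method is

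$$\operatorname{amp}(m)=\sup_{\|f\|>0,\ I\ne\emptyset}\frac{\|m(f,I)\|}{\|f\|}.$$

Any minimal decomposition becomes an admissible method when combined with the Shapley value, a random-order value or the Shapley–Taylor index. Signed coefficients are allowed too. Functional Null gives $m(0,I)=0$, so the amplification is a lower bound on the largest Lipschitz constant of the maps $f\mapsto m(f,I)$. For linear methods the two agree.

## 4 Gaussian Calculus

This section is needed only for the upper bounds. All operators act on polynomials.

A *frame* is an orthonormal basis $\xi_1,\dots,\xi_d$ of the linear forms. Its Hermite products $H_\alpha=\prod_j\mathrm{He}_{\alpha_j}(\xi_j)$ form an orthogonal basis of the polynomials, with $\|H_\alpha\|^2=\alpha!$. For a linear form $\ell$, put $D_\ell=\sum_i\langle\ell,x_i\rangle\partial_i$. Then $D_\ell^*=\ell-D_\ell$ and $D_{\xi_j}=\partial/\partial\xi_j$, so

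$$D_{\xi_j}H_\alpha=\alpha_jH_{\alpha-\mathbf e_j},\qquad D_{\xi_j}^*H_\alpha=H_{\alpha+\mathbf e_j}.$$

A frame is *adapted* to $T$ if its first $|T|$ members span the same space as the $x_i$ with $i\in T$. In such a frame, $E_T$ keeps the $H_\alpha$ with $\alpha_j=0$ for all $j>|T|$ and annihilates the others. Gram–Schmidt gives a frame adapted to every set of a given chain.

For $i\notin T$, define

$$\delta_i^T=D_{x_i-E_Tx_i},\qquad N_T=\sum_{i\notin T}(\delta_i^T)^*\partial_i,\qquad L_i^T=(\delta_i^T)^*(N_T+1)^{-1}.$$

The inverse exists by part (a) of the next lemma.

**Lemma 2.** *Let $T\subseteq[d]$.*

(a) *In every frame adapted to $T$, we have $N_TH_\alpha=\big(\sum_{j>|T|}\alpha_j\big)H_\alpha$.*

(b) *If $T'\subseteq T$, $i\notin T$ and $\eta\in\{\partial_i,\delta_i^T\}$, then $\eta N_{T'}=(N_{T'}+1)\eta$ and $\eta E_T=0$.*

(c) *For every polynomial $h$,*
$$\sum_{i\notin T}\|\partial_ih\|^2\le\lambda_{\min}^{-1}\langle h,N_Th\rangle,\qquad\sum_{i\notin T}\|\delta_i^Th\|^2\le\lambda_{\max}\langle h,N_Th\rangle.$$

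(d) *The operator $L_i^T$ maps $\mathcal P_U$ into itself whenever $T\cup\{i\}\subseteq U$, and*
$$\mathrm{Id}=E_T+\sum_{i\notin T}L_i^T\partial_i.\tag{2}$$

## 5 A Lower Bound for All Aggregation Coefficients

The argument plays two constraints on the coefficients $p_I$ against each other. Stability forces certain discrete derivatives to be very small. Efficiency forces one of them to be fairly large.

### 5.1 Probes

Minimality does not determine the components of a function, because lower-order terms can be moved between them. We use test functions that cannot see these moves.

**Definition 3 (Probe).** A **probe** on a block $C\subseteq[d]$ consists of

- a family $\mathcal D$ of subsets of $C$, closed under taking subsets;
- a model $f\in\sum_{T\in\mathcal D}\mathcal P_T$;
- polynomials $u_U\in\mathcal P_C$ for $U\in\mathcal D$, with $E_Tu_U=0$ for all distinct $T,U\in\mathcal D$.

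Its **weights** are $w(U)=\langle u_U,f\rangle$, and its **test function** is $u=\sum_Uu_U$.

**Lemma 4.** *Take probes $(\mathcal D_j,f_j,u_j,w_j)$ on disjoint blocks $C_j$, where the vectors $X_{C_j}$ are independent. Put $f=\prod_jf_j$ and $u=\prod_ju_j$. For every minimal decomposition and every set function $p$,*

$$\Big\langle u,\sum_Sp(S)g_S(f)\Big\rangle=\sum_{(U_j)\in\prod_j\mathcal D_j}p\Big(\bigcup_jU_j\Big)\prod_jw_j(U_j).$$

The right side does not involve the decomposition. The lemma decomposes only one function, which is why linearity is not needed.

### 5.2 Features on a Graph

**Definition 5 (Graph distribution).** Take a graph whose vertex set $V$ has even size $n$, and let $0<\sigma\le1$. The **graph distribution** has a feature $X_v$ for each vertex and a feature

$$X_e=X_a+X_b+\sigma Z_e$$

for each edge $e=\{a,b\}$. All $X_v$ and $Z_e$ are independent standard normal variables. Further independent standard normal features may be added.

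A *bisection* is a partition $(S,K)$ of $V$ into two equal parts. In the next two lemmas, $m$ is admissible for a graph distribution and $p_I$ is as in (1).

**Lemma 6.** *Let $S,B\subseteq V$ be disjoint, and suppose the graph has a matching from all of $B$ into $S$. Then for every $I\ne\emptyset$,*

$$|\Delta_Bp_I(S)|\le\operatorname{amp}(m)\,(3\sigma)^{|B|}.$$

**Lemma 7.** *For $i\in V$, put $q_i=\sum_{I:\,i\in I\subseteq V}p_I/|I|$. There are a vertex $i$ and a bisection $(S,K)$ with $|\Delta_Kq_i(S)|\ge2^{-n}/n$. If $m$ has order 1, then $q_i=p_{\{i\}}$ on subsets of $V$.*

The bisection in Lemma 7 depends on the coefficients. We therefore need a graph in which every bisection is crossed by a large matching.

**Theorem 8 (Lower bound).** *Suppose every bisection is crossed by a matching with $k$ edges. Then every admissible method of order 1 for the graph distribution has*

$$\operatorname{amp}(m)\ge\frac1n\,2^{-3n/2}\Big(\frac2{3\sigma}\Big)^k.$$

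*For admissible methods of any order, the same bound holds with $2^{-5n/2}$ in place of $2^{-3n/2}$.*

### 5.3 Examples

For the complete graph, $k=n/2$ and the first bound is $(12\sigma)^{-n/2}/n$. Take 20 independent features together with their 190 pairwise sums, observed with noise $\sigma=0.01$. Every admissible method of order 1 then has amplification above $8\cdot10^7$. On the same distribution, the method of Proposition 13 has amplification below 436.

For a sparse example, take a bounded-degree expander in which any two disjoint sets of at least $n/10$ vertices are joined by an edge. A maximal matching across a bisection has at least $2n/5$ edges. The noise level $\sigma=1/24$ then gives amplification at least $2^{n/10}/n$ at order 1, with $d=O(n)$ features.

## 6 An Optimally Stable Minimal Decomposition

We now iterate identity (2), conditioning at each step on the features that have already been differentiated. For a sequence $\pi=(i_1,\dots,i_s)$ of distinct features, put

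$$T_l=\{i_1,\dots,i_l\},\qquad L_\pi=L_{i_1}^{T_0}L_{i_2}^{T_1}\cdots L_{i_s}^{T_{s-1}}.$$

The empty sequence gives $L_\pi=\mathrm{Id}$.

**Definition 9.** For $S\subseteq[d]$, let

$$g_S=\sum_{\pi\text{ an ordering of }S}L_\pi E_S\partial_S.$$

**Theorem 10 (Upper bound).** *These operators form a linear minimal decomposition. For every set function $p$ and every $f$,*

$$\Big\|\sum_Sp(S)g_S(f)\Big\|\le\max_S\Big(|p(S)|\,\kappa(\Sigma)^{|S|/2}\Big)\,\|f\|.\tag{3}$$

No minimal decomposition can improve the factor $\kappa^{s/2}$ at any order $s\le d/2$.

**Proposition 11.** *Let $1\le s\le d/2$ and $\kappa\ge1$. There are a covariance matrix with condition number $\kappa$, a polynomial $f\neq0$ and numbers $p(S)\in\{-1,0,1\}$ such that every minimal decomposition satisfies*

$$\Big\|\sum_{|S|=s}p(S)g_S(f)\Big\|\ge\kappa^{s/2}\|f\|.$$

### 6.1 Examples

The main-effect method $m(f,i)=g_{\{i\}}(f)$ meets every requirement of Definition 1 except efficiency. By (3), its amplification is at most $\sqrt{\kappa(\Sigma)}$.

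The Shapley method $m(f,i)=\sum_{S\ni i}g_S(f)/|S|$ is admissible, with amplification at most $\kappa(\Sigma)^{d/2}$. Gevaert and Saeys (2024, Section 7.3) propose keeping only the terms with $|S|\le r$. For our decomposition, the truncated method has amplification at most $\kappa(\Sigma)^{r/2}$ in every dimension. It remains efficient on sums of functions of at most $r$ features.

Large components do not by themselves force large attributions. Proposition 11 is proved with independent pairs of features. On such a distribution, take the tensor product of the decompositions of the pairs, and add features in a fixed order, one pair after another. Each attribution operator is then a two-feature operator tensored with identities and expectations, so the amplification is at most $\kappa$. The matching condition in Theorem 8 is what rules out such cancellation.

## 7 The Price of Minimality

Let

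$$\Lambda(d,\kappa)=\sup_{\kappa(\Sigma)\le\kappa}\ \inf_{m\text{ admissible}}\operatorname{amp}(m).$$

The decomposition, the coefficients and the order of $m$ may all depend on $\Sigma$.

**Theorem 12.** *There are absolute constants $d_0$ and $\kappa_0$ such that, for all $d\ge d_0$ and $\kappa\ge\kappa_0$,*

$$(\kappa/\kappa_0)^{d/200}\le\Lambda(d,\kappa)\le\kappa^{d/2}.$$

*The lower bound holds for a covariance matrix with at most seven nonzero entries per row.*

We compare this with the cost of the functional axioms alone. Let

$$\nu_i=\Sigma_{ii}(\Sigma^{-1})_{ii}\le\kappa(\Sigma)$$

be the variance inflation factor of feature $i$.

**Proposition 13.** *For every $\Sigma$, there is a linear, efficient simple RBAM of order 1 that satisfies Functional Null and Functional Dummy, and for which*

$$\|m(f,i)\|\le\sqrt{\nu_i}\,\|f\|.$$

*Its coefficients are those of the random-order value for a single order. No linear efficient method of order 1 with Functional Null has a smaller constant for any $i$.*

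Minimality is therefore exponentially more costly than the axioms it is used to guarantee. One might still want the attributions to introduce no new interactions. This too is cheap once the removal-based form is dropped.

**Proposition 14.** *The method $m(f,i)=L_i^\emptyset\partial_if$ is linear and efficient, satisfies Functional Null, and has $\|m(f,i)\|\le\sqrt{\nu_i}\,\|f\|$. If $f$ depends only on $x_U$, then so does every $m(f,i)$.*

## 8 Conclusions & Future Work

For Gaussian features, efficient removal-based attribution with a minimal decomposition has worst-case amplification $\kappa^{\Theta(d)}$ once $\kappa$ is large. Nonlinear removal, asymmetric or signed coefficients, and higher interaction orders do not avoid this cost. A stable method on such data has to obtain its functional axioms by another route, and Propositions 13 and 14 give two.

These results concern explanations of the model output, and they are worst-case over models. The hard models are polynomials whose degree is proportional to $d$. Two questions remain open. The first is the exact exponent between $1/200$ and $1/2$. The second is the behaviour for $\kappa$ close to 1: our constant $\kappa_0$ is very large, and we do not know whether exponential growth occurs for every $\kappa>1$.

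## Appendix A. Proofs of Theorems and Propositions

### Proof of Lemma 2

Fix a frame adapted to $T$. Let $A$ be the square matrix with entries $A_{ij}=\langle x_i,\xi_j\rangle$ for $i\notin T$ and $j>|T|$. With indices in these ranges,

$$x_i-E_Tx_i=\sum_jA_{ij}\xi_j,\qquad\delta_i^T=\sum_jA_{ij}D_{\xi_j},\qquad D_{\xi_j}=\sum_iA_{ij}\partial_i.\tag{4}$$

The matrix $AA^\top$ is the conditional covariance given $X_T$. It is the inverse of a principal submatrix of $\Sigma^{-1}$, so its spectrum lies in $[\lambda_{\min},\lambda_{\max}]$. In particular, $A$ is invertible.

(a) By (4), $N_T=\sum_{j>|T|}D_{\xi_j}^*D_{\xi_j}$.

(b) Choose the frame adapted to $T'$ as well. By (4), $\eta$ is a linear combination of the $D_{\xi_j}$ with $j>|T|$. Each of these lowers the eigenvalue of $N_{T'}$ by one and annihilates $\mathcal P_T$.

(c) Put $y=(D_{\xi_j}h)_{j>|T|}$, so that $\langle h,N_Th\rangle=\mathbb E|y|^2$. By (4), $(\partial_ih)_{i\notin T}=A^{-\top}y$ and $(\delta_i^Th)_{i\notin T}=Ay$. Both bounds follow from the spectrum of $AA^\top$.

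(d) In a frame adapted to both $T$ and $U$, the space $\mathcal P_U$ is spanned by eigenvectors of $N_T$. Also $(\delta_i^T)^*=\ell-D_\ell$ with $\ell=x_i-E_Tx_i\in\mathcal P_U$. Hence both factors of $L_i^T$ preserve $\mathcal P_U$.

For (2), suppose $N_Th=rh$. If $r=0$, then $E_Th=h$ and $\partial_ih=0$ for $i\notin T$. If $r\ge1$, then $E_Th=0$, and (b) gives $\sum_{i\notin T}L_i^T\partial_ih=r^{-1}N_Th=h$. ∎

### Proof of Lemma 4

Let $\mathcal D$ be the family of unions $\bigcup_jT_j$ with $T_j\in\mathcal D_j$. It is closed under taking subsets, and expanding the product shows that $f\in\sum_{T\in\mathcal D}\mathcal P_T$. By minimality, $g_T(f)=0$ for $T\notin\mathcal D$.

For $U=\bigcup_jU_j\in\mathcal D$, put $u_U=\prod_ju_{j,U_j}$. If $T\in\mathcal D$ differs from $U$, independence of the blocks gives

$$E_Tu_U=\prod_jE_{T_j}u_{j,U_j}=0.$$

Thus $\langle u_U,g_T(f)\rangle=0$ for every $T\ne U$. Since the components add up to $f$,

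$$\langle u_U,g_U(f)\rangle=\langle u_U,f\rangle=\prod_jw_j(U_j).$$

The claim follows from $u=\sum_Uu_U$. ∎

### Proof of Lemma 6

We use three kinds of probes. Any $u_U$ that is not listed is zero.

*Monomial probe.* On a block $R\subseteq V$, take $\mathcal D=2^R$ and $f=u_R=x^R$. The vertex features are independent and centred, so this is a probe. It has $w(R)=1$ and $\|f\|=\|u\|=1$.

The other two probes live on the block $\{a,b,e\}$ of an edge $e=\{a,b\}$. Write $z=(x_e-x_a-x_b)/\sigma$, so that $x_a,x_b,z$ are independent standard normal variables.

*Type 1.* Take $\mathcal D=\{\emptyset,\{a\},\{b\},\{e\}\}$ and

$$f=x_e-x_a-x_b=\sigma z,\qquad u_{\{e\}}=z/\sigma,\qquad u_{\{a\}}=x_a-z/\sigma.$$

The linear form $u_{\{e\}}$ is uncorrelated with $x_a$ and $x_b$, and $u_{\{a\}}$ is uncorrelated with $x_b$ and $x_e$. So this is a probe, with

$$w(\{e\})=1,\qquad w(\{a\})=-1,\qquad u=x_a,\qquad\|f\|=\sigma.$$

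*Type 2.* Add the set of the two vertex features $\{a,b\}$ to $\mathcal D$, and take

$$f=\tfrac12\big((x_a+x_b)^2-x_e^2\big)=-\sigma(x_a+x_b)z-\tfrac12\sigma^2z^2,$$

$$u_{\{e\}}=(z^2-1)/\sigma^2,\qquad u_{\{a,b\}}=x_ax_b-u_{\{e\}}.$$

The function $u_{\{e\}}$ is centred and independent of $(x_a,x_b)$. Hence $u_{\{a,b\}}$ also has conditional mean zero given $x_a$ alone or $x_b$ alone. With $\tau=2+\sigma^2$, Gaussian conditioning gives

$$E_{\{e\}}(x_ax_b)=\frac{x_e^2}{\tau^2}-\frac1\tau=E_{\{e\}}u_{\{e\}},$$

so $E_{\{e\}}u_{\{a,b\}}=0$. This is therefore a probe, with

$$w(\{a,b\})=1,\qquad w(\{e\})=-1,\qquad u=x_ax_b,\qquad\|f\|^2=2\sigma^2+\tfrac34\sigma^4\le4\sigma^2.$$

*Combining the probes.* Let $B=\{b_1,\dots,b_k\}$ be matched to $a_1,\dots,a_k\in S$ by edges $e_1,\dots,e_k$. Put $R=S\setminus\{a_1,\dots,a_k\}$. The block $R$ and the blocks $\{a_j,b_j,e_j\}$ are disjoint and independent.

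Fix $t\in\{1,2\}^k$. Place the monomial probe on $R$ and the probe of type $t_j$ on the $j$th edge. Write $w^{(1)}_j,w^{(2)}_j$ for the weights of the two types on that edge. The product test function has norm 1, and the product model has norm at most $\prod_j(t_j\sigma)$. Equation (1), Lemma 4 and Cauchy–Schwarz give

$$\Big|\sum_{U_1,\dots,U_k}p_I(R\cup U_1\cup\dots\cup U_k)\prod_jw_j^{(t_j)}(U_j)\Big|\le\operatorname{amp}(m)\prod_j(t_j\sigma).$$

Add the sums inside the absolute value over all $t$. On each edge the weights at $\{e_j\}$ cancel. What remains is $+1$ at $\{a_j,b_j\}$ and $-1$ at $\{a_j\}$, so the total is $\Delta_Bp_I(S)$. The right sides add up to $\operatorname{amp}(m)(3\sigma)^k$. ∎

### Proof of Lemma 7

For $S\subseteq V$, the monomial probe and Lemma 4 give

$$p_I(S)=\langle x^S,m(x^S,I)\rangle.$$

This proves the statement about order 1. Functional Null gives $p_I(S)=0$ unless $I\subseteq S$. For $S\ne\emptyset$, efficiency gives $\sum_{I\ne\emptyset}p_I(S)=1$, because $x^S$ is centred and has norm 1. Hence

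$$\sum_{i\in S}q_i(S)=1\qquad(\emptyset\ne S\subseteq V).\tag{5}$$

Put $r=n/2$ and order $V$ uniformly at random as $v_1,\dots,v_n$. Let $i=v_1$, $S=\{v_1,\dots,v_r\}$ and $K=V\setminus S$. For fixed $J\subseteq\{r+1,\dots,n\}$, put $S_J=S\cup\{v_j:j\in J\}$.

Given $S_J$, the vertex $i$ is uniform in $S_J$. So (5) gives $\mathbb E\,q_i(S_J)=1/(r+|J|)$, and

$$\big|\mathbb E\,\Delta_Kq_i(S)\big|=\Big|\sum_{j=0}^r\binom rj\frac{(-1)^j}{r+j}\Big|=\int_0^1y^{r-1}(1-y)^r\,dy=\frac1{r\binom nr}\ge\frac{2^{-n}}n.$$

Some outcome attains at least this absolute value. ∎

### Proof of Theorem 8

Take $i,S,K$ from Lemma 7. Choose a set $B\subseteq K$ of size $k$ that is matched into $S$. For every $I\ne\emptyset$, Lemma 6 gives

$$|\Delta_Kp_I(S)|\le\sum_{L\subseteq K\setminus B}|\Delta_Bp_I(S\cup L)|\le2^{n/2-k}(3\sigma)^k\operatorname{amp}(m).$$

At order 1, the left side with $I=\{i\}$ is at least $2^{-n}/n$, which is the first bound. In general, $q_i$ is a sum of at most $2^n$ functions $p_I$ with coefficients in $(0,1]$. This costs a further factor of at most $2^n$. ∎

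### Proof of Theorem 10

*The operators form a minimal decomposition.* By Lemma 2(d), $g_S$ takes values in $\mathcal P_S$. Put $J_s=\sum_{|\pi|=s}L_\pi\partial_{T_s}$, so that $J_0=\mathrm{Id}$ and $J_{d+1}=0$. Inserting (2) with $T=T_s$ between $L_\pi$ and $\partial_{T_s}$ gives

$$J_s=\sum_{|S|=s}g_S+J_{s+1}.$$

Hence $\sum_Sg_S=\mathrm{Id}$. If $S\not\subseteq U$, then $\partial_S$, and therefore $g_S$, annihilates $\mathcal P_U$. By linearity, the decomposition is minimal.

*A factorization.* For $\pi=(i_1,\dots,i_s)$, put

$$W_\pi=\prod_{l=0}^{s-1}(N_{T_l}+s-l)^{-1},\qquad\delta_\pi=\delta_{i_s}^{T_{s-1}}\cdots\delta_{i_1}^{T_0}.$$

The factors of $W_\pi$ and the projection $E_{T_s}$ are all diagonal in a frame adapted to the chain. So they commute, and $W_\pi$ is positive.

In $L_\pi$, the factor $(N_{T_l}+1)^{-1}$ has $s-l-1$ adjoint derivatives on its right. By the adjoint of Lemma 2(b), each of them raises the eigenvalue of $N_{T_l}$ by one. Moving all the inverses to the right gives $L_\pi=\delta_\pi^*W_\pi$. With $S=T_s$, it follows that

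$$\langle h,L_\pi E_S\partial_Sf\rangle=\big\langle E_SW_\pi^{1/2}\delta_\pi h,\ E_SW_\pi^{1/2}\partial_Sf\big\rangle.\tag{6}$$

*A Bessel inequality.* We treat the two sides of the last inner product together. Let either $\eta_i^T=\delta_i^T$ and $\beta=\lambda_{\max}$, or $\eta_i^T=\partial_i$ and $\beta=1/\lambda_{\min}$. For a polynomial $v$, put

$$v_\pi=W_\pi^{1/2}\,\eta_{i_s}^{T_{s-1}}\cdots\eta_{i_1}^{T_0}\,v.$$

Fix $\pi$, write $T=T_s$, and let $i\notin T$. We have $\eta_i^TE_T=0$, and $N_T\ge1$ on the range of $\mathrm{Id}-E_T$. On this range, Lemma 2(b) gives

$$W_{(\pi,i)}^{1/2}\,\eta_i^T=\eta_i^T\prod_{l=0}^{s}(N_{T_l}+s-l)^{-1/2}=\eta_i^TN_T^{-1/2}W_\pi^{1/2}.$$

Therefore $v_{(\pi,i)}=\eta_i^TN_T^{-1/2}(\mathrm{Id}-E_T)v_\pi$. By Lemma 2(c),

$$\sum_{i\notin T}\|v_{(\pi,i)}\|^2\le\beta\big(\|v_\pi\|^2-\|E_Tv_\pi\|^2\big).$$

For $s=d$, both sides are zero. Multiply by $\beta^{-s-1}$ and sum over all sequences $\pi$, including the empty one. The sum telescopes to

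$$\sum_\pi\beta^{-|\pi|}\,\|E_{T_{|\pi|}}v_\pi\|^2\le\|v\|^2.\tag{7}$$

*Conclusion.* Apply (7) to $h$ with the first choice of $\eta$, and to $f$ with the second. The product of the two values of $\beta$ is $\kappa(\Sigma)$. By (6) and Cauchy–Schwarz,

$$\sum_S\kappa(\Sigma)^{-|S|/2}\,|\langle h,g_S(f)\rangle|\le\|h\|\,\|f\|.$$

Taking $h=\sum_Sp(S)g_S(f)$ yields (3). Each $\mathcal P_U$ is dense among the square-integrable functions of $x_U$, so all claims extend to $L^2(\mu)$. ∎

### Proof of Proposition 11

Take $s$ independent pairs of standard normal features with correlation $\rho=(\kappa-1)/(\kappa+1)$. Let the remaining features be independent and standard normal. The condition number is $\kappa$.

On a pair $\{a,b\}$, use the probe with $\mathcal D=\{\emptyset,\{a\},\{b\}\}$ and

$$f=x_a-x_b,\qquad u_{\{a\}}=\frac{x_a-\rho x_b}{1-\rho^2},\qquad u_{\{b\}}=\frac{x_b-\rho x_a}{1-\rho^2},\qquad u_\emptyset=0.$$

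Its nonzero weights are $1$ and $-1$. Also $\|f\|^2=2(1-\rho)$ and $\|u\|^2=2/(1+\rho)$, so $\|u\|\|f\|=2/\sqrt\kappa$.

If $S$ consists of one feature from each pair, let $p(S)$ be the product of their weights. Otherwise let $p(S)=0$. For the product model and the product test function, Lemma 4 gives

$$\Big\langle u,\sum_Sp(S)g_S(f)\Big\rangle=2^s=\kappa^{s/2}\|u\|\|f\|.$$

Cauchy–Schwarz finishes the proof. ∎

### Proof of Theorem 12

The Shapley method of Section 6.1 gives the upper bound.

For the lower bound we use a theorem of Bollobás (1988): for every sufficiently large even $n$, there is a 3-regular graph on $n$ vertices in which at least $2|S|/11$ edges leave each set $S$ of at most $n/2$ vertices. The edges across a bisection then form a bipartite graph with at least $n/11$ edges and maximum degree at most 3. By Kőnig's edge-colouring theorem, they contain a matching with at least $n/33$ edges.

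Let $n$ be the largest even integer with $5n/2\le d$. Take the graph distribution with $\sigma=8/\sqrt\kappa$, padded to $d$ features. Each row of $\Sigma$ has at most seven nonzero entries.

Apart from the padding, $\Sigma=AA^\top$ with $A(y,z)=(y,Qy+\sigma z)$. Here $Q$ is the edge–vertex incidence matrix, and $\|Q\|^2\le6$. Cauchy–Schwarz gives $\|A\|^2\le8$. Since $A^{-1}(y,w)=(y,(w-Qy)/\sigma)$, it also gives $\|A^{-1}\|^2\le8/\sigma^2$. The spectrum of $\Sigma$ thus lies in $[\sigma^2/8,8]$, and $\kappa(\Sigma)\le\kappa$.

Put $\kappa_0=144\cdot8^{66}$. For $\kappa\ge\kappa_0$, Theorem 8 and the inequality $n\le2^{n/2}$ show that every admissible method has

$$\operatorname{amp}(m)\ge8^{-n}\big(\sqrt\kappa/12\big)^{n/33}=(\kappa/\kappa_0)^{n/66}.$$

Finally, $n/66\ge d/200$ for large $d$. ∎

### Proof of Proposition 13

*Construction.* Write $x=A\xi$, where $A$ is the lower triangular Cholesky factor of $\Sigma$. Then

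$$D_{\xi_j}=\sum_{i\ge j}A_{ij}\partial_i,\qquad\partial_i=\sum_{l\ge i}(A^{-1})_{li}D_{\xi_l}.$$

Define $R_jH_\alpha=H_{\alpha+\mathbf e_j}/(\alpha_j+1)$ if $\alpha_l=0$ for all $l>j$, and $R_jH_\alpha=0$ otherwise. The Hermite basis shows three facts:

- $R_jD_{\xi_j}=E_{[j]}-E_{[j-1]}$;
- the ranges of the $R_j$ are mutually orthogonal, and that of $R_j$ lies in $\mathcal P_{[j]}$;
- for $h=\sum_\alpha c_\alpha H_\alpha$, the quantity $\|R_jh\|^2=\sum_{\operatorname{supp}\alpha\subseteq[j]}c_\alpha^2\,\alpha!/(\alpha_j+1)$ is nondecreasing in $j$.

Put

$$m(f,i)=\sum_{j\le i}A_{ij}R_j\partial_if.$$

*Axioms.* The method is linear and satisfies Functional Null. It is efficient because

$$\sum_im(f,i)=\sum_jR_jD_{\xi_j}f=f-\mathbb Ef.$$

Suppose $f=f_1+f_2$, where $f_1$ depends only on $x_i$ and $f_2$ does not depend on $x_i$. These three properties give $m(f,i)=f_1-\mathbb Ef_1$, which proves Functional Dummy.

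*Removal-based form.* The function $m(f,i)$ depends only on $x_{[i]}$. So we obtain an additive decomposition by setting $g_\emptyset(f)=\mathbb Ef$, $g_{[i]}(f)=m(f,i)$, and all other components to zero. Its removal operators satisfy

$$m(f,i)=P_{[d]\setminus[i]}(f)-P_{[d]\setminus[i-1]}(f).$$

This is the random-order value for the order $1,\dots,d$.

*Norm.* We have $\sum_jA_{ij}^2=\Sigma_{ii}$ and $\sum_l(A^{-1})_{li}^2=(\Sigma^{-1})_{ii}$. The three facts and Cauchy–Schwarz give

$$\|m(f,i)\|^2\le\Sigma_{ii}\|R_i\partial_if\|^2\le\nu_i\sum_{l\ge i}\|R_iD_{\xi_l}f\|^2\le\nu_i\sum_{l\ge i}\|R_lD_{\xi_l}f\|^2\le\nu_i\|f\|^2.$$

*Optimality.* Let $m'$ be linear, efficient and of order 1, with Functional Null. Then $m'(x_j,i)=0$ for $j\ne i$, and $m'(x_i,i)-x_i$ is constant. For $f=(\Sigma^{-1}x)_i$ we have $\|f\|^2=(\Sigma^{-1})_{ii}$, and so

$$\|m'(f,i)\|^2\ge(\Sigma^{-1})_{ii}^2\,\Sigma_{ii}=\nu_i\|f\|^2.\qquad∎$$

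### Proof of Proposition 14

Linearity and Functional Null are immediate, and efficiency is (2) with $T=\emptyset$. Let $f\in\mathcal P_U$. If $i\notin U$, then $m(f,i)=0$. If $i\in U$, then $m(f,i)\in\mathcal P_U$ by Lemma 2(d).

Write $N=N_\emptyset$. For a linear form $\ell$, Cauchy–Schwarz in any frame gives $\|D_\ell h\|^2\le\|\ell\|^2\langle h,Nh\rangle$. Since $D_\ell$ lowers the eigenvalue of $N$ by one, the operator $M_\ell=(N+1)^{-1/2}D_\ell$ has norm at most $\|\ell\|$.

Now $\partial_i=D_\ell$ for $\ell=(\Sigma^{-1}x)_i$. Hence $m(\cdot,i)=M_{x_i}^*M_\ell$ has norm at most $\|x_i\|\,\|\ell\|=\sqrt{\nu_i}$. ∎
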